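# A Short Proof of Asymptotic Efficiency in Bandit Problems with Multiple Plays

Claude

*Autonomous unpublished manuscript*

## Setup

There are $N$ independent arms. Arm $j$ produces iid rewards $X^j(1),X^j(2),\dots$ with density $f(x,\theta_j)$ relative to a measure $\nu$, and with finite mean $\mu_j=\mu(\theta_j)$. The family $f$ is known, but the configuration $C=(\theta_1,\dots,\theta_N)\in\mathbb R^N$ is not. At each time a rule $\Phi$ uses past observations to select $m$ distinct arms, and collects the next reward of each. Write $T^j(t)$ for the number of selections of arm $j$ up to time $t$. We take $1\le m<N$, since $m=N$ leaves nothing to decide.

The *regret* $R(t,C,\Phi)$ is $t$ times the sum of the $m$ largest means, minus $\sum_j\mu_jET^j(t)$. Let $\mu^*$ be the $m$th largest mean, ties being allowed, and call arm $j$ *worst* if $\mu_j<\mu^*$. Since $\sum_jT^j(t)=mt$,

$$R(t,C,\Phi)=\sum_{\mu_j>\mu^*}(\mu_j-\mu^*)\,E[t-T^j(t)]+\sum_{j\text{ worst}}(\mu^*-\mu_j)\,ET^j(t).\tag{1}$$

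A rule is *uniformly good* if its regret is $o(t^\alpha)$ for all $C$ and all $\alpha>0$.

Anantharam and Varaiya [1] state a logarithmic lower bound on the regret of such rules. Their main theorem is that a particular rule attains it, under conditions that include finite variance and concavity of $\log f$ in the parameter. We give a short proof of that theorem, for the same rule and with no added hypothesis. We also prove the lower bound, so that no bandit result needs to be quoted.

The idea is to work on one sample path. After a random time with finite mean, the estimates on which the rule relies never fail again. A single count then shows that, after a fixed multiple of that time, the rule always ranks the right arms first. Both sums in (1) can be read off from this fact.

## The lower bound and the rule

The theory for $m=1$ is due to Lai and Robbins [2]. The results announced in [1] were proved by Anantharam, Varaiya and Walrand [3], who control the rule through events defined on geometrically growing blocks of time. Moulos [4] follows that scheme for a variant of the rule in exponential families.

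Other rules have been analyzed differently. Proutiere and Wang [5], building on Combes et al. [6], bound the expected number of times with wrong leaders for Bernoulli arms with distinct means. Luedtke, Kaufmann and Chambaz [7] allow ties, and use a lower bound on exploration to control the first sum in (1).

Put

$$I(\theta,\lambda)=\int f(x,\theta)\log\frac{f(x,\theta)}{f(x,\lambda)}\,\nu(dx).$$

We keep the numbering of the conditions in [1]. Its denseness condition A4 will not be needed.

**A1.** The function $\mu$ is strictly increasing on $\mathbb R$.

**A2.** If $\theta<\lambda$, then $I(\theta,\lambda)$ is positive and finite.

**A3.** For each $\theta$, the function $I(\theta,\cdot)$ is continuous on $(\theta,\infty)$.

Let $\theta^*$ be the $m$th largest parameter, so that $\mu(\theta^*)=\mu^*$, and set

$$\kappa(C)=\sum_{j\text{ worst}}\frac{\mu^*-\mu_j}{I(\theta_j,\theta^*)}.$$

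**Theorem 1.** Under A1–A3, every uniformly good rule satisfies $\liminf_{t\to\infty} R(t,C,\Phi)/\log t\ge\kappa(C)$ for all $C\in\mathbb R^N$.

*Proof.* We use the change of measure of [2]. Fix a worst arm $j$, a number $\lambda>\theta^*$, and $0<r<1$. Primes refer to the configuration in which $\theta_j$ is replaced by $\lambda$.

A selection that omits $j$ contains an arm of mean at most $\mu^*$. Under $C'$, exchanging that arm for $j$ would gain at least $\mu(\lambda)-\mu^*>0$. Hence $E'[t-T^j(t)]=o(t^\alpha)$ for all $\alpha>0$.

Let

$$n=\left\lfloor\frac{r^2\log t}{I(\theta_j,\lambda)}\right\rfloor,\qquad L=\sum_{b=1}^n\log\frac{f(X^j(b),\theta_j)}{f(X^j(b),\lambda)}.$$

The event $F=\{T^j(t)\le n\}$ depends on arm $j$ only through its first $n$ rewards, whose likelihood ratio is $e^L$. Therefore, for large $t$,

$$P(F)\le P(L>r\log t)+t^rP'(F)\le P(L>r\log t)+t^r\,\frac{E'[t-T^j(t)]}{t-n}.$$

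Both terms tend to zero, the first because $L/\log t\to r^2$ by the law of large numbers. Thus $ET^j(t)\ge(1-o(1))n$. Insert this in (1), and let $r\uparrow1$ and $\lambda\downarrow\theta^*$. ∎

A rule is *asymptotically efficient* if $R(t,C,\Phi)/\log t\to\kappa(C)$ for every $C$. The rule of [1] requires two more conditions.

**A5.** For every $x$, the function $\log f(x,\cdot)$ is concave.

**A6.** For every $\theta$, the rewards have a finite second moment.

Fix a continuous, strictly positive probability density $h$ on $(0,\infty)$ and a number $p>1$. For $t\ge2$ put $K(t)=t(\log t)^p$. From the rewards $X(1),X(2),\dots$ of an arm, form

$$W(a,\lambda)=\int_0^\infty\prod_{b=1}^a\frac{f(X(b),\lambda-s)}{f(X(b),\lambda)}\,h(s)\,ds,$$

$$g(t,a)=\mu\big(\inf\{\lambda: W(a,\lambda)>K(t)\}\big),$$

where $\mu(\pm\infty)$ are understood as limits. A concave function has nonincreasing increments, so each ratio, and hence $W(a,\lambda)$, is nondecreasing in $\lambda$.

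[Note: The densities may vanish. By A2 and A5, the set $\{\lambda:f(X(b),\lambda)>0\}$ is almost surely an interval that contains the true parameter and is unbounded above. A zero denominator thus comes with a zero numerator. We read $0/0$ as $0$, which preserves monotonicity.]

Let $\hat\mu^j(t)$ be the average of the $T^j(t)$ observed rewards of arm $j$. Let $\bar\mu^j(t)=g(t,T^j(t))$ be the upper bound computed from the same rewards. Fix $0<\delta<1/N$. The rule operates as follows.

1. During times $1,\dots,N$, every arm is selected $m$ times.
2. At time $t\ge N$, an arm is *well-sampled* if $T^j(t)>\delta t$. The *leaders* are the $m$ well-sampled arms with the largest $\hat\mu^j(t)$. The *candidate* is the arm $j\equiv t+1\pmod N$.
3. At time $t+1$ the leaders are selected, with one exception. Let $k$ be a leader with the smallest sample mean. If the candidate $j$ is not a leader and $\bar\mu^j(t)\ge\hat\mu^k(t)$, then $j$ replaces $k$.

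Ties may be broken in any way. There are always at least $m$ well-sampled arms, for otherwise $mt=\sum_jT^j(t)\le(m-1)t+N\delta t<mt$.

**Theorem 2.** Under A1–A3, A5 and A6, and for any $0<\delta<1/N$, this rule satisfies

$$\lim_{t\to\infty}\frac{R(t,C,\Phi)}{\log t}=\kappa(C)\qquad\text{for all }C\in\mathbb R^N.$$

[Remark: This contains Theorem 2 of [1], which also assumes A4 and $\delta<1/N^2$. The range $\delta<1/N$ appears in [4] for the variant studied there.]

## Proof of efficiency

The first lemma is a classical fact about random walks, due to Kiefer and Wolfowitz [8]. The proof is Kingman's squaring argument [9].

**Lemma 1.** Let $Z_1,Z_2,\dots$ be iid and integrable, with square-integrable negative part, and let $c<EZ_1$. There is an integrable random variable $M\ge0$ such that

$$Z_1+\dots+Z_a\ge ca-M\qquad\text{for all }a\ge0.$$

*Proof.* Truncating the $Z_b$ from above at a high level lowers the sums and keeps the mean above $c$. So we may assume $EZ_1^2<\infty$.

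Put $Y_b=c-Z_b$ and $M_n=\max_{0\le a\le n}(Y_1+\dots+Y_a)$. Then $M_{n+1}=(Y_1+M_n')^+$, where $M_n'$ is distributed as $M_n$ and is independent of $Y_1$. Hence

$$EM_n^2\le EM_{n+1}^2\le EM_n^2+2\,EY_1\,EM_n+EY_1^2 .$$

Since $EY_1<0$, this gives $EM_n\le EY_1^2/(2|EY_1|)$. By monotone convergence, $M=\lim M_n$ is integrable. ∎

The second lemma concerns a single sequence of rewards and does not involve the selection of arms.

**Lemma 2.** Consider an arm with parameter $\theta$. Let $\varepsilon>0$, $\lambda>\theta$ and $0<r<1$. There are nonnegative integrable random variables $A=A(\varepsilon)$, $B$ and $D=D(\lambda,r)$ such that almost surely, for all integers $a\ge1$ and $t\ge2$:

(i) if $a>A$, then $\big|\frac1a\sum_{b=1}^aX(b)-\mu(\theta)\big|<\varepsilon$;

(ii) if $t\ge B$, then $g(t,a)\ge\mu(\theta)$;

(iii) if $g(t,a)>\mu(\lambda)$, then $a\le\dfrac{\log K(t)+D}{r^2I(\theta,\lambda)}$.

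*Proof.* (i) By A6, Lemma 1 applies to $\pm X(b)$ with $c=\pm\mu(\theta)-\varepsilon/2$. It yields an integrable $M$ with $|\sum_{b\le a}X(b)-a\mu(\theta)|\le a\varepsilon/2+M$ for all $a$. Take $A=2M/\varepsilon$.

(ii) Each likelihood ratio in $W(a,\theta)$ has mean at most one. So $W(\cdot,\theta)$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality [10] states that the supremum $V$ of such a process satisfies $P(V>x)\le1/x$ for all $x>0$. Let $B$ be the first integer $t\ge2$ with $K(t)\ge V$. Then

$$EB=2+\sum_{t\ge2}P(V>K(t))\le2+\sum_{t\ge2}\frac1{t(\log t)^p}<\infty.$$

For $t\ge B$, monotonicity gives $W(a,\cdot)\le K(t)$ on $(-\infty,\theta]$. Hence $g(t,a)\ge\mu(\theta)$.

(iii) Write $I=I(\theta,\lambda)$ and $d=\lambda-\theta$. The variables $Z_b=\log[f(X(b),\theta)/f(X(b),\lambda)]$ have mean $I$. Their negative parts are square-integrable because $Ee^{-Z_b}\le1$. Take $M$ from Lemma 1 with $c=rI$. For $rd\le s\le d$, concavity between $\theta$ and $\lambda$ gives

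$$\sum_{b=1}^a\log\frac{f(X(b),\lambda-s)}{f(X(b),\lambda)}\ \ge\ \frac sd\sum_{b=1}^aZ_b\ \ge\ \frac sd\,(rIa-M)\ \ge\ r^2Ia-M.$$

Exponentiating and integrating over these $s$, we get

$$\log W(a,\lambda)\ge r^2Ia-D,\qquad D=M-\log\int_{rd}^dh(s)\,ds.$$

If $g(t,a)>\mu(\lambda)$, then $W(a,\lambda)\le K(t)$, and the claim follows. ∎

The third lemma is deterministic. It is the main step.

**Lemma 3.** Let $\varepsilon>0$ be such that any two distinct values among $\mu_1,\dots,\mu_N$ differ by at least $2\varepsilon$. Suppose that on a given sample path there is an integer $\tau_0\ge N$ such that, for all $t\ge\tau_0$,

$$|\hat\mu^j(t)-\mu_j|<\varepsilon\quad\text{for every well-sampled arm }j,\tag{2}$$

$$\bar\mu^j(t)\ge\mu_j\quad\text{for every arm }j.\tag{3}$$

Then at every time $t\ge(\tau_0+N)/(1-N\delta)$, the leaders are $m$ arms with the largest true means.

*Proof.* Suppose the leaders at some time $t\ge\tau_0$ are not such a set. Then for some leader $k$ the set

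$$S=\{j:\ \mu_j>\mu_k\text{ and }j\text{ is not a leader at time }t\}$$

is nonempty. No arm of $S$ is well-sampled at time $t$, since by (2) it would outrank $k$. Also, at most $m-1$ arms outside $S$ have mean above $\mu_k$, since such arms are leaders at time $t$ other than $k$.

We claim that *whenever the candidate $j$ at a time $u\in[\tau_0,t)$ belongs to $S$, some arm of $S$ is selected at time $u+1$.* This is clear if $j$ is selected. Otherwise the $m$ leaders at time $u$ are selected, and each such leader $i$ satisfies

$$\mu_i+\varepsilon>\hat\mu^i(u)>\bar\mu^j(u)\ge\mu_j\ge\mu_k+2\varepsilon.$$

All $m$ of them have mean above $\mu_k$, so one of them lies in $S$. This proves the claim.

Each arm is the candidate more than $(t-\tau_0)/N-1$ times during $[\tau_0,t)$, and each time has only one candidate. Therefore

$$|S|\Big(\frac{t-\tau_0}N-1\Big)<\sum_{j\in S}T^j(t)\le|S|\,\delta t,$$

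which means that $t<(\tau_0+N)/(1-N\delta)$. ∎

*Proof of Theorem 2.* Fix $0<r<1$, and fix $\lambda<\theta^*$ larger than the parameter of every worst arm. Choose $\varepsilon$ as in Lemma 3, with $\varepsilon<\mu^*-\mu(\lambda)$. Lemma 2 supplies $A_j$ and $B_j$ for every arm, and $D_j$ for every worst arm. Put

$$\tau_0=\Big\lceil\max_j\,\max\{N,\ A_j/\delta,\ B_j\}\Big\rceil,\qquad \tau=\Big\lceil\frac{\tau_0+N}{1-N\delta}\Big\rceil.$$

Then $E\tau<\infty$, and (2) and (3) hold from time $\tau_0$ on.

Consider any time $u\ge\tau$. By Lemma 3, the leaders include every arm with mean above $\mu^*$, at least one arm with mean $\mu^*$, and no worst arm. By (2), a leader with the smallest sample mean has true mean $\mu^*$. Only such a leader can be replaced, so for all $t$,

$$t-T^j(t)\le\tau\qquad\text{if }\mu_j>\mu^*.\tag{4}$$

A worst arm $j$ can be selected at time $u+1$ only by replacing that leader, which requires

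$$g(u,T^j(u))>\mu^*-\varepsilon>\mu(\lambda).$$

Now consider the last selection of $j$ up to a time $t\ge3$. If it occurs by time $\tau$, or if there is none, then $T^j(t)\le\tau$. If it occurs at $u+1>\tau$, then $T^j(t)=T^j(u)+1$, and Lemma 2(iii) bounds $T^j(u)$. Since $K$ is increasing, in either case

$$T^j(t)\le\tau+\frac{\log K(t)+D_j}{r^2I(\theta_j,\lambda)}\qquad\text{if }j\text{ is worst}.\tag{5}$$

Take expectations in (4) and (5) and substitute in (1). Since $\log K(t)/\log t\to1$,

$$\limsup_{t\to\infty}\frac{R(t,C,\Phi)}{\log t}\le\sum_{j\text{ worst}}\frac{\mu^*-\mu_j}{r^2I(\theta_j,\lambda)}.$$

By A3, the right side tends to $\kappa(C)$ as $r\uparrow1$ and $\lambda\uparrow\theta^*$. This holds for every $C$, so the rule is uniformly good, and Theorem 1 gives the matching lower limit. ∎

## Final remarks

Several ingredients are borrowed. Counting round-robin turns to show that good arms become well-sampled goes back to [2,3]. The link between last exit times and maximal excesses, used in Lemma 2(i), is studied by Chow and Lai [11]. Random times after which upper bounds remain valid have been used for single-play index rules, for example by Lattimore [12].

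The simplification has two sources. First, Lemma 3 counts the selections of the whole set $S$ of wrongly excluded arms. This covers arms above $\mu^*$ and arms tied at $\mu^*$ in one argument, without the time blocks and their families of events in [3,4]. Second, Lemma 1 controls both the sample means and the growth of $W$, so no large-deviation estimate or boundary-crossing theorem is required. No probability involving the selections is estimated in the upper bound, and so it does not matter that $\tau$ need not be a stopping time.

Under the hypotheses of Theorem 2, the proof also shows that the last time at which the leaders are wrong has finite mean. By (4), the first sum in (1) stays bounded as $t\to\infty$. The extension to Markovian rewards mentioned in [1] is not treated here.
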